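# Sharp Error Rates for Signed Ensembles of Nyström and Kernel Regression Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Many large-scale kernel methods combine small experts, each built from at most $c$ of the $n$ data points. The ensemble Nyström method combines low-rank approximations of the kernel matrix, and committee methods combine local ridge regressors. Existing error bounds for Nyström ensembles assume convex weights, although unconstrained weights have long been reported to work better.

We determine what unconstrained weights can achieve. For every prescribed spectrum, the worst-case spectral error of the best ensemble equals the value of a polynomial approximation problem of degree $c$. For kernels bounded by one and weights of total absolute value at most $M$, the optimal Nyström error is $\Theta\big(n/(c\min\{c,\log 2M\}^2)\big)$. Negative weights thus improve the rate from $n/c$ to $n/c^3$, and no further. For regression with ridge parameter $\gamma\ge1$, they reduce the necessary expert size from order $n/\gamma$ to order $(n/\gamma)^{1/3}$. We also show that relative Frobenius error is attainable with a number of columns independent of $n$, and that this requires both negative weights and overlapping samples.

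## 1. Introduction

Kernel methods and Gaussian processes work with a symmetric positive semidefinite (SPSD) matrix that has one row for each data point. When this matrix is too large to factorize, a common remedy is to solve many small subproblems and take a weighted sum of the answers. The subproblems can be handled on separate machines, and none requires a large matrix inversion.

Averaging reduces variance, but it preserves any bias that the experts share. Small kernel experts do share a bias, since they all shrink toward zero. Negative weights could cancel part of it. This paper asks how much can be cancelled, and how large the weights must be.

### 1.1 The Ensemble Nyström Method

For an SPSD matrix $A\in\mathbb R^{n\times n}$ and an index set $S$, the Nyström approximation (Williams and Seeger, 2001) is
$$N_S=A_{:,S}\,A_{S,S}^\dagger\,A_{S,:},\qquad N_\emptyset=0 .$$
The ensemble method of Kumar et al. (2009) returns a finite sum
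$$\tilde A=\sum_i\mu_iN_{S_i}.$$
We call each $N_{S_i}$ an *expert*. The ensemble has *width* $c$ if all $|S_i|\le c$, and its *mass* is $\sum_i|\mu_i|$. The mass bounds the amplification of errors made in computing the experts. An ensemble is *convex* if its weights are nonnegative and sum to one.

Kumar et al. (2009, 2012) proved error bounds for convex ensembles. Their best empirical results, however, came from unconstrained weights fitted by regression. To our knowledge, it has remained open whether such weights improve the worst-case rate.

### 1.2 Committees of Kernel Regressors

Kernel ridge regression with labels $y$ and parameter $\gamma>0$ has fitted values $A(A+\gamma I)^{-1}y$. These are also the posterior means of a Gaussian process with noise variance $\gamma$. An expert trained on the points in $S$ predicts $A_{:,S}(A_{S,S}+\gamma I)^{-1}y_S$, and a *committee* is a weighted sum of such experts. Its samples and weights may depend on $A$ but not on $y$.

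Divide-and-conquer regression (Zhang et al., 2015) is a convex committee with a rescaled local ridge parameter. Here too we ask for the smallest width at which the full solution can be reproduced.

### 1.3 Contributions and Outline

Our central result is Theorem 4. It gives the worst-case error of the best ensemble, and of the best committee, exactly and for every spectrum. Theorems 7 and 10 give matching upper and lower rates for bounded kernels, which Table 1 summarizes.

| Weights | Nyström error in spectral norm | Width for regression error $1/4$ |
|---|---|---|
| Convex | $\Theta(n/c)$ | $\Omega(n/\gamma)$ |
| Mass at most $M$ | $\Theta\big(n/(c\min\{c,\log 2M\}^2)\big)$ | not studied |
| Unconstrained | $\Theta(n/c^3)$ | $\Theta\big((n/\gamma)^{1/3}\big)$ |

*Table 1: Worst-case rates over SPSD matrices with diagonal entries at most one. The middle column assumes $n\ge 2c(c+1)$. The last assumes that $\gamma\ge1$ and $n/\gamma$ is large.*

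The upper bounds are constructive. Algorithm 1 attains every rate in the middle column with independent experts and weights that do not depend on the data. With data-dependent weights, polynomially many experts attain the cubic rate (Theorem 9). Theorems 11 and 12 treat relative error in the Frobenius norm.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 states our results, and Section 5 concludes. The appendices contain the proofs.

## 2. Notation

Throughout, $A\neq0$ is SPSD, with columns $a_i$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and $c\ge1$ is an integer. We write $A_k$ for a best rank-$k$ approximation, $\dagger$ for the pseudoinverse, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The class $\mathcal K_n$ consists of the $n\times n$ SPSD matrices with diagonal entries at most one.

Let $G_S^\gamma$ be the $n\times n$ matrix that equals $(A_{S,S}+\gamma I)^\dagger$ on $S\times S$ and zero elsewhere. Put
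$$\mathcal U_c^\gamma(A)=\operatorname{span}\{G_S^\gamma:|S|\le c\}.$$
Ensembles of width $c$ are the matrices $AUA$ with $U\in\mathcal U_c^0(A)$. Committees of width $c$ are the maps $y\mapsto AUy$ with $U\in\mathcal U_c^\gamma(A)$. The *error* of a committee is $\|A(A+\gamma I)^{-1}-AU\|_2$.

The *graph* of $A$ joins $i\ne j$ when $A_{ij}\ne0$. We write $\operatorname{dist}_R$ for distance in the subgraph induced by $R$.

We fix a factorization $A=XX^T$, denote the rows of $X$ by $x_i^T$, and put $\Phi=X^TX$. Then $N_S=XP_SX^T$, where $P_S$ is the orthogonal projector onto $\operatorname{span}\{x_i:i\in S\}$. In particular, $0\preceq N_S\preceq A$.

Finally, $T_m$ is the Chebyshev polynomial of degree $m$. The Fejér polynomial of degree $d-1$ is
$$F_d(z)=\prod_{i=1}^{d-1}\Big(1-\frac z{\sin^2(i\pi/d)}\Big),\qquad F_d(\sin^2\theta)=\frac{\sin^2 d\theta}{d^2\sin^2\theta}.$$
It satisfies $F_d(0)=1$ and
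$$0\le F_d(z)\le1,\qquad zF_d(z)\le d^{-2}\qquad(0\le z\le1).\tag{1}$$

## 3. Previous Work

Section 3.1 covers known bounds for Nyström ensembles. Sections 3.2 and 3.3 describe the tools that we borrow.

### 3.1 Convex Ensembles and the Modified Nyström Method

For $A\in\mathcal K_n$, the spectral bound of Kumar et al. (2009) has an additive term of order $n/\sqrt c$, however many experts are used. A single expert chosen by ridge leverage scores attains $n/c$ up to logarithmic factors (Alaoui and Mahoney, 2015; Musco and Musco, 2017). Hamm et al. (2023) proposed a sequential variant of the ensemble method. We know of no earlier ensemble bound over $\mathcal K_n$ that decays faster than $n/c$.

Wang and Zhang (2013) proved Frobenius and nuclear norm lower bounds for ensembles with disjoint samples, and left the spectral norm open. Their proof sets all weights equal. They also obtained relative error with a different kind of approximation, the modified Nyström method.

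**Lemma 1 (Wang and Zhang, 2013, Theorem 10).** *Given $A$, a rank $k\ge2$ and $\epsilon\in(0,1)$, a polynomial-time adaptive sampling algorithm selects a matrix $C$ of $O(k/\epsilon^2)$ columns of $A$ such that*
$$\mathbb E\,\big\|A-C\,C^\dagger A(C^\dagger)^T\,C^T\big\|_F\le(1+\epsilon)\|A-A_k\|_F .$$

### 3.2 Determinantal Sampling and Extrapolation

For an SPSD matrix $L$, we write $S\sim\mathrm{DPP}(L)$ if $S$ is drawn with probability $\det L_{S,S}/\det(I+L)$. The first statement below appears in several forms in Mutný et al. (2020), Dereziński et al. (2020) and Fanuel et al. (2021). Appendix B.1 proves all three.

**Lemma 2 (Determinantal Experts).** *If $s>0$ and $S\sim\mathrm{DPP}(sA)$, then*
$$\mathbb E[A-N_S]=A(I+sA)^{-1},\qquad \mathbb E\|A-N_S\|_F^2\le\frac{\operatorname{tr}A}s,\qquad \mathbb P(|S|>c)\le\frac{(s\operatorname{tr}A)^{c+1}}{(c+1)!}.$$

The bias of a determinantal expert is therefore that of ridge regression. Bach (2021) showed how Richardson extrapolation reduces ridge bias. Algorithm 1 uses the same principle, with coefficients chosen to control the bias uniformly over the spectrum.

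### 3.3 Polynomial Methods

Greenbaum (1979) showed that the polynomial minimax bound for $c$ conjugate gradient steps is attained on $c+1$ eigenvalues. We use her reduction together with the construction of a tridiagonal matrix from spectral data (de Boor and Golub, 1978).

Two other classical ideas appear in our proofs. Low-degree polynomials in a banded matrix vanish far from the diagonal, a fact used by Demko et al. (1984) and in lower bounds for first-order optimization (Nesterov, 2004). Removing large eigenvalues before applying a Chebyshev polynomial gives cube-root iteration counts (Axelsson and Lindskog, 1986; Spielman and Woo, 2009).

## 4. Main Results

Section 4.1 determines the exact power of signed ensembles. Section 4.2 bounds the error in terms of the mass. Sections 4.3 and 4.4 treat regression and the Frobenius norm, and Section 4.5 discusses the scope of the results.

### 4.1 The Exact Worst-Case Error

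We first identify the matrices that an ensemble can represent.

**Theorem 3 (The Span of Nyström Experts).** *For every index set $R$,*
$$\operatorname{span}\{N_S:S\subseteq R,\ |S|\le c\}=\operatorname{span}\{a_ia_j^T+a_ja_i^T:\ i,j\in R,\ \operatorname{dist}_R(i,j)<c\}.$$
*Any combination on the right can be rewritten with at most $|R|(|R|+1)/2$ experts, using only $A_{R,R}$ and $\mathrm{poly}(|R|)$ arithmetic operations.*

In particular, $A^2p(A)$ is an ensemble of width $c$ for every polynomial $p$ of degree less than $c$. In the worst case over eigenvectors, nothing better is available.

**Theorem 4 (The Worst Case for Every Spectrum).** *Fix $\lambda_1\ge\dots\ge\lambda_n\ge0$. Let $A$ range over the SPSD matrices with these eigenvalues, and let $q$ range over the polynomials of degree at most $c$. Then*
$$\max_A\ \min_{U\in\mathcal U^0_c(A)}\|A-AUA\|_2=\min_{q(0)=1}\ \max_i\ \lambda_i|q(\lambda_i)|,\tag{2}$$
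*and, for every $\gamma>0$,*
$$\max_A\ \min_{U\in\mathcal U^\gamma_c(A)}\|A(A+\gamma I)^{-1}-AU\|_2=\min_{q(-\gamma)=1}\ \max_i\ \frac{\lambda_i}{\lambda_i+\gamma}|q(\lambda_i)|.\tag{3}$$
*Both identities remain true if each expert may choose its own ridge parameter.*

**Corollary 5 (Relative Spectral Error).** *For every $A$ and $0\le k\le\min\{c,n-1\}$, some ensemble of width $c$ satisfies*
$$\|A-\tilde A\|_2\le\frac{\|A-A_k\|_2}{(c-k+1)^2}.$$
*If $c<k<n$, no finite multiple of $\|A-A_k\|_2$ can be guaranteed.*

**Remark 6.** The error may be smaller than that of $A_c$ because an ensemble can have rank larger than its width.

### 4.2 The Trade-off between Error and Mass

Let $\mathcal E(n,c,M)$ be the supremum over $A\in\mathcal K_n$ of the smallest spectral error among ensembles of width $c$ and mass at most $M$. Samples may overlap, any number of experts is allowed, and all choices may depend on $A$.

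**Theorem 7 (The Minimax Rate).** *Let $n\ge2c(c+1)$ and $1\le M\le\infty$. Put $\ell=\min\{c+1,\,2+\lceil\log_2M\rceil\}$ and $d=\min\{c,\,1+\lfloor\log_{44}M\rfloor\}$. Then*
$$\frac n{64\,c\,\ell^2}\le\mathcal E(n,c,M)\le\frac{704\,n}{c\,d^2}.$$

For $M=1$ the upper bound is attained by a convex ensemble. The hard matrix in that case has $\|A-A_2\|_2\le1/2$. Hence convex ensembles lose a factor $\Omega(n/c)$ against $\|A-A_k\|_2$ for every $k\ge 2$, in contrast to Corollary 5. The upper bound comes from the following algorithm.

> **Algorithm 1: The Extrapolated Nyström Ensemble**
>
> 1. **Input:** $A$, a width $c$, and an order $1\le d\le c$.
> 2. Set $\tau=8\cdot44^{d/c}\operatorname{tr}(A)/c$ and $t=c\cdot44^{2d-2}$.
> 3. For $j=1,\dots,d$, set $s_j=1+(j-1)/d$ and
> $$w_j=\frac{\prod_{i=1}^{d-1}\big(s_j+\cot^2(i\pi/d)\big)}{\prod_{i\ne j}(s_j-s_i)} .$$
> 4. For each $j$, draw $S_{j1},\dots,S_{jt}\sim\mathrm{DPP}(s_jA/\tau)$, all independently. Replace any sample of size greater than $c$ by $\emptyset$.
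> 5. **Return** $\tilde A=\sum_{j=1}^d\sum_{i=1}^t(w_j/t)\,N_{S_{ji}}$.

**Theorem 8 (Data-Independent Weights).** *The weights of Algorithm 1 sum to one, their mass is at most $44^{d-1}/d^2$, and*
$$\mathbb E\|A-\tilde A\|_2\le16\cdot44^{d/c}\,\frac{\operatorname{tr}A}{c\,d^2}.$$

At order $d=c$, Algorithm 1 uses exponentially many experts. Data-dependent weights avoid this.

**Theorem 9 (Polynomially Many Experts).** *There is a randomized construction of an ensemble of width $c$, with at most $c^{12}$ experts on at most $c^6$ columns, such that*
$$\mathbb E\|A-\tilde A\|_2\le 9\operatorname{tr}(A)/c^3 .$$
*Its samples and weights are determined by the diagonal of $A$ and the principal submatrix on those columns.*

### 4.3 Committees of Kernel Regressors

Let $\mathcal R(n,c,\gamma)$ be the supremum over $A\in\mathcal K_n$ of the smallest error among committees of width $c$.

**Theorem 10 (The Cube-Root Law).** *If $\gamma>0$ and $n\ge(4\gamma+2)(c+1)$, then*
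$$\tfrac12\exp\Big(-8\sqrt{c^3\gamma/n}\Big)\le\mathcal R(n,c,\gamma)\le2\exp\Big(-\tfrac12\sqrt{c^3\gamma/n}\Big).$$
*Moreover, for some $A\in\mathcal K_n$, every convex committee of width $c$ has error at least $\frac12-c/\lfloor n/\lceil\gamma\rceil\rfloor$. Both lower bounds allow each expert its own ridge parameter.*

Within this range, the width needed for error $\epsilon\le1/4$ is $\Theta\big((n/\gamma)^{1/3}\log^{2/3}(1/\epsilon)\big)$. For example, at $\gamma=\sqrt n$ and constant $\epsilon$, signed committees need experts with $\Theta(n^{1/6})$ points. Convex committees need $\Omega(n^{1/2})$.

### 4.4 Relative Error in the Frobenius Norm

Theorem 3 also shows that the modified Nyström approximation is itself a signed ensemble.

**Theorem 11 (Relative Frobenius Error).** *Let $C=A_{:,S}$. There is a set $R\supseteq S$ with $|R|\le3|S|$ such that $CC^\dagger A(C^\dagger)^TC^T$ is an ensemble of $O(|S|^2)$ experts whose samples lie in $R$. Hence, by Lemma 1, an ensemble on $O(k/\epsilon^2)$ columns attains*
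$$\mathbb E\|A-\tilde A\|_F\le(1+\epsilon)\|A-A_k\|_F .$$

This construction uses negative weights and overlapping samples. Neither can be dropped.

**Theorem 12 (Signs and Overlaps Are Both Necessary).** *Fix $k\ge2$ and $\rho\ge1$, and let $n$ be sufficiently large. To achieve $\|A-\tilde A\|_F\le\rho\|A-A_k\|_F$ for all $A\in\mathcal K_n$:*

1. *ensembles with nonnegative weights need width at least $\sqrt n/(160\rho)$, even if their samples overlap;*
2. *ensembles with disjoint samples need $\Omega_{k,\rho}\big(n^{(k-1)/(2k-1)}\big)$ columns in total, even if their weights are arbitrary.*

### 4.5 Discussion

Our bounds concern the size of the individual experts. We do not claim that a signed ensemble is faster than one large Nyström approximation, and we have not optimized constants. By Theorem 7, the cubic rate requires mass $e^{\Omega(c)}$, so it relies on heavy cancellation. Mass polynomial in $c$ gains a factor of order $\log^2c$.

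When the mass is unbounded, the lower bounds necessarily use zeros of $A$. Indeed, if $A$ has no zero entry, Theorem 3 represents it exactly at width two. For finite $M$, the hard matrix in Theorem 7 is positive definite and the optimal error is continuous near it. That lower bound therefore also holds, up to a constant, for nearby dense matrices.

## 5. Conclusion

In the worst case over eigenvectors, signed ensembles of width $c$ are exactly as accurate as polynomial methods of degree $c$. For bounded kernels this cubes the Nyström convergence rate, and it reduces the required size of regression experts to its cube root. Between the convex and unconstrained cases, the gain is the squared logarithm of the mass.

Two questions remain open. One is the smallest number of experts that attains the cubic rate. The other is the best rate when the samples are uniform and only the weights are optimized.

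## Appendix A. Proofs of the Exact Characterizations

### A.1 The Proof of Theorem 3

The matrix $A_{S,S}$ is block diagonal with respect to the connected components of its graph, and so is $(A_{S,S}+\gamma I)^\dagger$ for every $\gamma\ge0$. Two indices in one component are at distance less than $|S|$. Hence, for $S\subseteq R$ with $|S|\le c$,
$$(G_S^\gamma)_{ij}=0\quad\text{whenever }\operatorname{dist}_R(i,j)\ge c.\tag{4}$$
Since $N_S=\sum_{i,j}(G^0_S)_{ij}a_ia_j^T$, the left span is contained in the right one.

For the converse we use induction on $h=\operatorname{dist}_R(i,j)<c$. If $h=0$, then $a_ia_i^T=A_{ii}N_{\{i\}}$. For $h\ge1$, let $S$ be a shortest path from $i$ to $j$ in $R$, listed in order. It has $h+1\le c$ vertices and no chords, so $A_{S,S}$ is tridiagonal with nonzero off-diagonal entries. Every pair in $S$ other than $\{i,j\}$ is at distance less than $h$.

If $A_{S,S}$ is invertible, the corner entry of its inverse is, up to sign, the product of the superdiagonal entries divided by the determinant. It is therefore nonzero. Thus $N_S$ is a nonzero multiple of $a_ia_j^T+a_ja_i^T$ plus terms covered by the induction hypothesis.

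If $A_{S,S}$ is singular, take a null vector $v\ne0$. Its last entry is nonzero, since otherwise the tridiagonal equations force $v=0$. Positive semidefiniteness gives $A_{:,S}v=0$. So $a_j$ is a combination of the earlier columns on the path, and the induction hypothesis applies.

Processing the pairs in order of decreasing distance turns this argument into an algorithm that uses at most one expert per pair. ∎

### A.2 The Proof of Theorem 4

The hard instances come from the following lemma.

**Lemma 13.** *Let $\theta_1,\dots,\theta_{c+1}$ be distinct positive numbers. Let $f,a,b$ be real functions on them, with $a,b>0$. There is a symmetric tridiagonal matrix $J$ with these eigenvalues such that every $Y$ with $Y_{1,c+1}=0$ satisfies*
$$\|a(J)(f(J)-Y)b(J)\|_2\ge\min_{\deg p<c}\ \max_i\ a(\theta_i)b(\theta_i)\,|f(\theta_i)-p(\theta_i)|.$$

**Proof.** Within this proof, write $f_i,a_i,b_i$ for the function values, and let $\delta_i=\prod_{j\ne i}(\theta_i-\theta_j)^{-1}$. The vectors $(p(\theta_i))_i$ with $\deg p<c$ form the hyperplane orthogonal to $\delta$. The right-hand side is a weighted $\ell_\infty$ distance to this hyperplane, so it equals
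$$e^\ast=\frac{|\sum_i\delta_if_i|}{\sum_i|\delta_i|/(a_ib_i)}.$$

Let $\Theta=\operatorname{diag}(\theta_i)$, and let $u$ be the positive unit vector with $u_i^2\propto|\delta_i|a_i/b_i$. Orthonormalize $u,\Theta u,\dots,\Theta^cu$ to obtain an orthogonal matrix $Q$ with first column $u$ and last column $v$. Then $J=Q^T\Theta Q$ is tridiagonal.

The vector $v$ is orthogonal to $p(\Theta)u$ whenever $\deg p<c$. Hence $u_iv_i=\kappa\delta_i$ for some $\kappa\ne0$, and
$$f(J)_{1,c+1}=\kappa\sum_i\delta_if_i .$$
Both $|u_i|/a_i$ and $|v_i|/b_i$ are proportional to $\sqrt{|\delta_i|/(a_ib_i)}$. Equality therefore holds in the Cauchy–Schwarz inequality:
$$\|a(J)^{-1}e_1\|_2\,\|b(J)^{-1}e_{c+1}\|_2=\sum_i\frac{|u_iv_i|}{a_ib_i}=|\kappa|\sum_i\frac{|\delta_i|}{a_ib_i}.$$
The bilinear form of $a(J)(f(J)-Y)b(J)$ on these two vectors equals $f(J)_{1,c+1}$. Dividing by the product of their norms shows that the spectral norm is at least $e^\ast$. ∎

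We prove (2) and (3) together. For (2), take $\gamma=0$ and $a(x)=b(x)=x$. For (3), take $a(x)=x$ and $b(x)=1$. Let $f(x)=1/(x+\gamma)$. The admissible polynomials are $q(x)=1-(x+\gamma)p(x)$ with $\deg p<c$. In both cases the right-hand side is
$$e=\min_{\deg p<c}\ \max_{\lambda_i>0}\ a(\lambda_i)b(\lambda_i)\,|f(\lambda_i)-p(\lambda_i)| .$$

*Upper bound.* If $\deg p<c$, then $p(A)_{ij}=0$ whenever $i$ and $j$ are at distance at least $c$. For $\gamma=0$, Theorem 3 shows that $Ap(A)A$ is an ensemble of width $c$. For $\gamma>0$, we apply Theorem 3 to the invertible matrix $A+\gamma I$, which has the same graph, and obtain $p(A)\in\mathcal U_c^\gamma(A)$. The optimal $p$ gives error $e$.

*Lower bound.* If there are at most $c$ distinct positive eigenvalues, then $e=0$. Otherwise, Helly's theorem in the $c$-dimensional space of polynomials $p$ gives $c+1$ distinct positive eigenvalues on which the minimax value is already $e$. Let $J$ be given by Lemma 13 for these eigenvalues. Let $A$ be the direct sum of $J$ and a diagonal matrix carrying the remaining eigenvalues.

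Indices $1$ and $c+1$ are at distance at least $c$. By (4), $U_{1,c+1}=0$ for every combination $U$ of experts, whatever their ridge parameters. The leading block of the error matrix is $a(J)(f(J)-Y)b(J)$, where $Y$ is the leading block of $U$. Its norm is at least $e$ by Lemma 13. ∎

### A.3 The Proof of Corollary 5

If $\lambda_{k+1}>0$, use in (2) the polynomial
$$q(x)=F_{c-k+1}(x/\lambda_{k+1})\prod_{i\le k}(1-x/\lambda_i).$$
It vanishes at $\lambda_1,\dots,\lambda_k$. On $[0,\lambda_{k+1}]$ the product lies in $[0,1]$, so (1) gives the bound. If $\lambda_{k+1}=0$, use the product over the positive eigenvalues alone.

If $c<k<n$, take a spectrum with $k$ distinct positive eigenvalues and $n-k$ zeros. Then $A=A_k$, while the right-hand side of (2) is positive. ∎

## Appendix B. Proofs of the Upper Error Bounds

We write $\nu=\operatorname{tr}A$ in this appendix.

### B.1 The Proof of Lemma 2

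For symmetric $Y$, the expansion of a determinant in principal minors gives
$$\sum_S\det\big(sX_{S,:}(I+\zeta Y)X_{S,:}^T\big)=\det\big(I+s\Phi(I+\zeta Y)\big).$$
Terms with dependent rows vanish identically. Differentiating at $\zeta=0$ and dividing by $\det(I+s\Phi)$ gives $\mathbb E\operatorname{tr}(P_SY)=\operatorname{tr}\big((I+s\Phi)^{-1}s\Phi Y\big)$. Thus $\mathbb E[I-P_S]=(I+s\Phi)^{-1}$, which implies the first statement.

Next, $\|A-N_S\|_F=\|(I-P_S)\Phi(I-P_S)\|_F\le\|\Phi(I-P_S)\|_F$. Hence
$$\mathbb E\|A-N_S\|_F^2\le\operatorname{tr}\big(\Phi^2(I+s\Phi)^{-1}\big)\le\nu/s.$$

Finally, the Fischer and Hadamard inequalities give $\mathbb P(R\subseteq S)\le\prod_{i\in R}sA_{ii}$. Summing over all $R$ of size $c+1$ gives the third statement. ∎

### B.2 The Proof of Theorem 8

*The weights.* Define
$$r(y)=\frac{(1+y)^{d-1}F_d\big(y/(1+y)\big)}{\prod_{j=1}^d(1+s_jy)}=\frac{\prod_{i=1}^{d-1}\big(1-y\cot^2(i\pi/d)\big)}{\prod_{j=1}^d(1+s_jy)}.$$
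Its partial fraction expansion is $r(y)=\sum_jw_j/(1+s_jy)$. In particular, $\sum_jw_j=r(0)=1$.

We have $s_j+\cot^2\theta\le2/\sin^2\theta$ and $\prod_{i<d}\sin(i\pi/d)=d/2^{d-1}$. So the numerator of $w_j$ is at most $8^{d-1}/d^2$. Its denominator has absolute value $(j-1)!\,(d-j)!/d^{d-1}$. Using $d^{d-1}/(d-1)!\le e^{d-1}$, we get
$$W:=\sum_j|w_j|\le\frac{8^{d-1}}{d^2}\cdot\frac{(2d)^{d-1}}{(d-1)!}\le\frac{(16e)^{d-1}}{d^2}\le\frac{44^{d-1}}{d^2}.$$

*The bias.* Without the replacement in Step 4, Lemma 2 gives $A-\mathbb E\tilde A=A\,r(A/\tau)$. For $y\ge0$, put $z=y/(1+y)$. Since every $s_j\ge1$, (1) gives
$$0\le y\,r(y)\le zF_d(z)\le d^{-2}.$$
This bias therefore has norm at most $\tau/d^2$.

*The replacement.* By Lemma 2 and $s_j\le 2$, a sample has more than $c$ elements with probability at most
$$\Big(\frac{2e\nu}{\tau c}\Big)^{c+1}\le(e/4)^{c+1}\,44^{-d}\le\frac{44^{-d}}c .$$
We have $\|N_S\|_2\le\nu\le\tau c/8$. So the replacement moves $\mathbb E\tilde A$ by at most $W\nu\,44^{-d}/c\le\tau/(8d^2)$.

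*The variance.* After replacement, each expert satisfies
$$\mathbb E\|N_S-\mathbb EN_S\|_F^2\le\mathbb E\|A-N_S\|_F^2\le\tau\nu+\nu^2/c\le\tau^2c/4 .$$
By independence, $\mathbb E\|\tilde A-\mathbb E\tilde A\|_F^2\le W^2\tau^2c/(4t)\le\tau^2/(4d^4)$.

The three contributions to $\mathbb E\|A-\tilde A\|_2$ add up to at most $(1+\frac18+\frac12)\tau/d^2\le2\tau/d^2$, as claimed. ∎

For the order $d$ in Theorem 7, the mass is at most $44^{d-1}\le M$, and $16\cdot44^{d/c}\le704$. Some outcome has error no larger than the expectation, which proves the upper bound in that theorem.

### B.3 The Proof of Theorem 9

Draw $c^6$ indices independently with probabilities $A_{ii}/\nu$, and let $R$ be the set of indices drawn. Let $\hat\Phi$ be the average of the corresponding matrices $\nu x_ix_i^T/A_{ii}$. Each has mean $\Phi$, trace $\nu$ and Frobenius norm $\nu$. Hence $\operatorname{tr}\hat\Phi=\nu$ and $\mathbb E\|\Phi-\hat\Phi\|_2\le\nu/c^3$.

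Put $\beta=2\nu/c$, and let $\hat\lambda_1,\dots,\hat\lambda_k$ be the eigenvalues of $\hat\Phi$ above $\beta$. Then $k<c/2$. Define
$$q(x)=F_{c-k+1}(x/\beta)\prod_{i\le k}(1-x/\hat\lambda_i),\qquad\tilde A=X\big(I-q(\hat\Phi)\big)X^T .$$
On the spectrum of $\hat\Phi$, (1) gives $0\le q\le1$ and $xq(x)\le4\beta/c^2=8\nu/c^3$. Therefore
$$\|A-\tilde A\|_2=\|q(\hat\Phi)^{1/2}\,\Phi\,q(\hat\Phi)^{1/2}\|_2\le8\nu/c^3+\|\Phi-\hat\Phi\|_2 .$$

It remains to show that $\tilde A$ is an ensemble. Write $\hat\Phi=X_{R,:}^TBX_{R,:}$ with $B$ diagonal. Since $q(0)=1$, the matrix $\tilde A$ is a combination of
$$X\hat\Phi^hX^T=A_{:,R}\,B(A_{R,R}B)^{h-1}A_{R,:},\qquad1\le h\le c .$$
The middle factor is symmetric, and its $(i,j)$ entry vanishes if $\operatorname{dist}_R(i,j)\ge c$. So Theorem 3 applies and uses at most $|R|^2\le c^{12}$ experts. The nonzero eigenvalues of $\hat\Phi$ are those of $A_{R,R}B$, so no other entries of $A$ are needed. ∎

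### B.4 The Proof of Theorem 11

Since $C^\dagger=(C^TC)^\dagger C^T$, we have
$$Y:=C^\dagger A(C^\dagger)^T=\big((A^2)_{S,S}\big)^\dagger\,(A^3)_{S,S}\,\big((A^2)_{S,S}\big)^\dagger .$$
Link two elements of $S$ if their distance in the graph of $A$ is at most three. All three factors are block diagonal with respect to the components formed by these links, and hence so is $Y$.

Choose a spanning forest of links. For each of its edges, add to $S$ the at most two interior vertices of a shortest path. The resulting set $R$ has at most $3|S|$ elements, and $Y_{ij}\ne0$ implies $\operatorname{dist}_R(i,j)<|R|$. Theorem 3 with $c=|R|$ now applies to $CYC^T$. ∎

## Appendix C. Proofs of the Lower Error Bounds

### C.1 Construction of the Hard Instances

Let $\ell\ge2$, $m=\lfloor n/\ell\rfloor\ge n/(2\ell)$ and $0<\eta\le1/4$. Let the columns of $Z\in\{0,1\}^{n\times\ell}$ indicate $\ell$ disjoint groups of $m$ indices each. Let $\Delta$ be the $\ell\times\ell$ tridiagonal matrix with diagonal entries $2$ and off-diagonal entries $-1$. Define
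$$\Pi=I-ZZ^T/m,\qquad A=\tfrac12\Pi+\eta Z\Delta Z^T .$$
Then $A$ is positive definite and belongs to $\mathcal K_n$. For $k\ge\ell$ we have $\|A-A_k\|_2\le1/2$ and $\|A-A_k\|_F\le\sqrt n/2$.

The next two lemmas show that an accurate ensemble must couple the first and last groups, while a single expert couples them only weakly.

**Lemma 14.** *We have $(\Delta^{-1})_{1\ell}=1/(\ell+1)$. For every matrix $U$ and $i,j\in\{1,\ell\}$,*
$$\big|(\Delta^{-1})_{ij}-\eta(Z^TUZ)_{ij}\big|\le\frac\ell{3\eta m}\|A-AUA\|_2 .$$

**Proof.** Since $AZ=\eta mZ\Delta$, the matrix $V=A^{-1}Z$ equals $Z\Delta^{-1}/(\eta m)$. Hence
$$V^T(A-AUA)V=\Delta^{-1}/\eta-Z^TUZ .$$
The last column of $\Delta^{-1}$ is $(1,2,\dots,\ell)^T/(\ell+1)$, and the first is its reversal. Both have squared norm at most $\ell/3$. The corresponding columns of $V$ thus have squared norm at most $\ell/(3\eta^2m)$. ∎

**Lemma 15.** *Suppose that $|S|\le m/2$ and that $S$ has $c_i$ elements in group $i$. Put $D=\operatorname{diag}(c_i)$ and $H=\frac12(I-D/m)+\eta D^{1/2}\Delta D^{1/2}$. Then $H\succeq I/4$, $Z^TG^0_SZ=D^{1/2}H^{-1}D^{1/2}$, and*
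$$0\le\eta\,(Z^TG^0_SZ)_{1\ell}=\frac{\eta^\ell\prod_ic_i}{\det H}\le\Big(\frac{4\eta|S|}\ell\Big)^\ell .$$

**Proof.** The bound on $H$ follows from $D\preceq(m/2)I$. Write $Z_{S,:}=QD^{1/2}$, where $Q$ is obtained by normalizing the nonzero columns of $Z_{S,:}$. Then $D^{1/2}Q^TQ=D^{1/2}$ and $A_{S,S}Q=QH$. Thus $A_{S,S}^{-1}Q=QH^{-1}$, which gives the matrix identity.

The matrix $H$ is tridiagonal with off-diagonal entries $-\eta\sqrt{c_ic_{i+1}}$, so the cofactor formula gives the corner entry. The last inequality uses $\det H\ge4^{-\ell}$ and the inequality of arithmetic and geometric means. ∎

### C.2 The Lower Bound in Theorem 7

Take $\ell$ as in the theorem and $\eta=\ell/(32c)\le1/16$. The assumption on $n$ gives $m\ge2c$. Let $U=\sum_i\mu_iG^0_{S_i}$ have width $c$ and mass at most $M$.

If $\ell=c+1$, every sample misses a group, so $(Z^TUZ)_{1\ell}=0$ by Lemma 15. Otherwise $M\le2^\ell$, and the same lemma gives
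$$\eta\,|(Z^TUZ)_{1\ell}|\le M\,8^{-\ell}\le4^{-\ell}\le\frac1{2(\ell+1)} .$$
In either case, Lemma 14 yields
$$\|A-AUA\|_2\ge\frac{3\eta m}{2\ell(\ell+1)}=\frac{3m}{64c(\ell+1)}\ge\frac n{64c\ell^2}.\qquad∎$$

### C.3 The Proof of Theorem 12

Let $2\le\ell\le k$ and $\eta=\rho\ell^3/\sqrt n$. Suppose that $\tilde A=AUA$ meets the guarantee, so that $\|A-AUA\|_F\le\rho\sqrt n/2$. The right-hand side in Lemma 14 is then at most $1/(3\ell)\le1/(2\ell+2)$.

*Nonnegative weights.* Take $\ell=2$, so that $\eta=8\rho/\sqrt n$. We may assume that the width $c$ is at most $m/2$. Lemma 14 gives
$$\eta(Z^TUZ)_{12}\ge1/6,\qquad\eta(Z^TUZ)_{11}\le5/6 .$$
By Lemma 15, each expert satisfies
$$(Z^TG^0_SZ)_{12}=\frac{\eta c_1c_2}{\det H}\le4\eta c\,\frac{c_1H_{22}}{\det H}=4\eta c\,(Z^TG^0_SZ)_{11}.$$
Nonnegative combinations preserve this inequality. Hence $4\eta c\ge1/5$, that is, $c\ge\sqrt n/(160\rho)$.

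*Disjoint samples.* Take $\ell=k$, and let $R$ be the union of the samples. We may assume that $|R|\le m/2$. From
$$\Pi(A-AUA)\Pi=\Pi/2-\Pi U\Pi/4$$
we get $\|\Pi U\Pi\|_F\le4\rho\sqrt n$. The matrix $U$ is supported on $R\times R$, and $\Pi_{R,R}\succeq I/2$. Hence $\|U\|_F\le2\|\Pi U\Pi\|_F\le8\rho\sqrt n$.

The diagonal entries of each $A_{S,S}^{-1}$ are at least one, because those of $A$ are at most one. Disjointness therefore gives $\sum_i\mu_i^2|S_i|\le\|U\|_F^2$. Lemmas 14 and 15 and the Cauchy–Schwarz inequality now imply
$$\frac1{2(k+1)}\le\sum_i|\mu_i|\Big(\frac{4\eta|S_i|}k\Big)^k\le\Big(\frac{4\eta}k\Big)^k\,8\rho\sqrt n\;|R|^{k-1/2}.$$
Substituting $\eta=\rho k^3/\sqrt n$ gives $|R|^{2k-1}=\Omega_{k,\rho}(n^{k-1})$. ∎

## Appendix D. The Proof of Theorem 10

*Upper bound.* Let $\beta=2n/c$, and let $k<c/2$ be the number of eigenvalues above $\beta$. Use in (3) the polynomial
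$$q(x)=\frac{T_{c-k}(1-2x/\beta)}{T_{c-k}(1+2\gamma/\beta)}\prod_{i\le k}\frac{\lambda_i-x}{\lambda_i+\gamma}.$$
It satisfies $q(-\gamma)=1$, and $|q|\le1/T_{c-k}(1+2\gamma/\beta)$ on the spectrum. For $0\le u\le1$,
$$T_h(1+2u)=\cosh\big(2h\operatorname{arsinh}\sqrt u\big)\ge\tfrac12\exp\big(1.76\,h\sqrt u\big).$$
Taking $h=c-k\ge c/2$ and $u=c\gamma/(2n)$ proves the bound.

*Lower bound for arbitrary weights.* Now let $\beta=n/(2c+2)$, so that $\beta\ge2\gamma$. Let $\theta_1,\dots,\theta_{c+1}$ be the extreme points of $T_c$, mapped affinely to $[\gamma,\beta]$. Take $J$ from Lemma 13 with $f(x)=1/(x+\gamma)$, $a(x)=x$ and $b(x)=1$.

Choose disjoint groups of indices of sizes $\lceil J_{ii}\rceil$. This is possible because their total size is at most $(c+1)(\beta+1)\le n$. Let the columns of $\hat Z$ be their normalized indicator vectors, and set $A=\hat ZJ\hat Z^T\in\mathcal K_n$.

The first and last groups are at distance at least $c$. By (4), every committee has $(\hat Z^TU\hat Z)_{1,c+1}=0$. Moreover,
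$$\hat Z^T\big(A(A+\gamma I)^{-1}-AU\big)\hat Z=J\big(f(J)-\hat Z^TU\hat Z\big).$$
Since $\theta_i/(\theta_i+\gamma)\ge1/2$, Lemma 13 bounds the error from below by
$$\frac12\ \min_{\deg q\le c,\ q(-\gamma)=1}\ \max_i|q(\theta_i)|=\frac1{2\,T_c\big(1+4\gamma/(\beta-\gamma)\big)}.$$
The equality follows from Lagrange interpolation at the $\theta_i$, because the Lagrange coefficients at $-\gamma$ and the Chebyshev values $\pm1$ both alternate in sign. Finally, $T_c(1+u)\le\exp(c\sqrt{2u})$ and $4\gamma/(\beta-\gamma)\le8\gamma/\beta\le32c\gamma/n$. This gives the stated bound.

*Lower bound for convex weights.* Let $h=\lceil\gamma\rceil$ and $g=\lfloor n/h\rfloor$. Let $A$ have $g$ diagonal all-ones blocks of size $h$ and zeros elsewhere. Let $y$ be the indicator vector of these blocks.

Ridge regression predicts $h/(h+\gamma)\ge1/2$ on every block. An expert with any nonnegative ridge parameter predicts at most one on the blocks that it meets, and zero on the others. It meets at most $c$ blocks. Every convex committee therefore satisfies
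$$y^T\big(A(A+\gamma I)^{-1}-AU\big)y\ge\Big(\frac12-\frac cg\Big)\|y\|_2^2 .\qquad∎$$
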